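\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bmphi}{\bm{\phi}}
\newcommand{\bmpsi}{\bm{\psi}}
\newcommand{\Sing}{\mathbf{Sing}_{d,n}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
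\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\title[Representation of Anti-Symmetric Functions by Smooth Bases]{Optimal Regularity in the Representation of Totally Anti-Symmetric Functions by Smooth Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Lu showed that every continuous anti-symmetric function $f$ of $n$ particles in a compact subset of $\bR^d$ is a continuous odd function $g$ of fixed anti-symmetric basis functions. We ask how regular $g$ can be when the basis is smooth, and how many basis functions this takes. With $2nd+1$ generic Slater determinants, an $f$ of H\"older class $s$ gives a $g$ with H\"older exponent $\min\{1,\frac{2s}{n(n+1)}\}$, and for $n\geq 3$ no smooth basis does better. No smooth basis makes $g$ differentiable at the origin for all smooth $f$, but $g$ can be made homogeneous of degree one and smooth elsewhere. The least number of smooth basis functions that achieves this for all smooth $f$ is of order $n$ for $d\leq 2$, and is asymptotic to $(d!\,n)^{2-2/d}/((d-1)!)^2$ for each fixed $d\geq 3$.
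\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper, $d\geq 1$ and $n\geq 2$ are integers and $\Omega\subset\bR^d$ is a compact set with nonempty interior. A scalar or vector valued function of $\bfx=(\bfx_1,\dots,\bfx_n)\in(\bR^d)^n$ is called (totally) anti-symmetric when
\begin{equation*}
    f(\bfx_{\sigma(1)},\dots,\bfx_{\sigma(n)})=(-1)^\sigma f(\bfx_1,\dots,\bfx_n),\quad\forall~\sigma\in S_n.
\end{equation*}
Such a function vanishes on the set $\Sing$ of configurations in which two particles coincide.

Fermionic wave functions are anti-symmetric, and they are usually modeled by sums of determinants. Within the class of polynomials, the backflow version of this ansatz needs exponentially many terms \cite{HLL}. A single generalized determinant suffices if its entries may be discontinuous \cite{Hutter}. Chen and Lu \cite{CL} proposed a different ansatz. They constructed one anti-symmetric map $\bmeta:(\bR^d)^n\to\bR^m$, with $m$ polynomial in $n$ and $d$, such that every continuous anti-symmetric $f$ has the form
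\begin{equation}\label{eq:rep}
    f(\bfx)=g(\bmeta(\bfx)),\quad\forall~\bfx\in\Omega^n,
\end{equation}
with $g$ odd and continuous. They also gave two examples, for one basis with $d=1$ and $n=2$, in which $g$ is less regular than $f$.

Later exact representations use $nd+1$ terms with continuous symmetric coefficients \cite{Ye}, or a continuous function of both symmetric and anti-symmetric features \cite{Fu}. Approximation in Sobolev norms with fixed determinants is studied in \cite{CR}. The closest result on regularity is due to Dym, Lu and Mizrachi \cite{DLM}. They construct $2nd+1$ features through which every Lipschitz anti-symmetric function factors with a Lipschitz outer function. These features are piecewise linear and are invariant under even permutations, but they are not anti-symmetric or differentiable.

The examples in \cite{CL} suggest a question: \emph{if the basis in \eqref{eq:rep} is smooth and is chosen as well as possible, how regular is $g$, and how large must the basis be?} The difficulty is particular to this ansatz. An anti-symmetric $\bmeta$ sends all of $\Sing$ to the origin, so the behavior of $g$ near one point has to encode every way in which particles can collide.

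We give an answer in two parts. First, $2nd+1$ generic Slater determinants make $g$ Lipschitz whenever $f$ has $n(n+1)/2$ bounded derivatives. Below this threshold, $s$ derivatives give the H\"older exponent $\frac{2s}{n(n+1)}$. For $n\geq 3$ the threshold and the exponent are optimal among smooth anti-symmetric bases of any finite size. The choice of basis matters: for $d\geq 2$ and $n\geq 3$, the Vandermonde basis of \cite{CL} fails to give a Lipschitz $g$ even for some polynomials $f$.

Second, for smooth $f$, a singularity of $g$ at the origin cannot be avoided in general, but it can be reduced to the tip of a cone. That is, one can have
\begin{equation*}
    f=\|\bmeta\|\;G\!\left(\frac{\bmeta}{\|\bmeta\|}\right)
\end{equation*}
with $G$ an odd $C^\infty$ function on the unit sphere. For $d\leq 2$ this takes at most $2nd+2$ smooth basis functions. For $d\geq 3$ a linear number is no longer enough, and we find the asymptotics of the least number, including the constant. In three dimensions it is $\frac14(6n)^{4/3}+O(n)$.

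\section{Results}

\subsection{Representation theorems with optimal regularity}

By a \emph{smooth basis} we mean any anti-symmetric $C^\infty$ map $\bmeta:(\bR^d)^n\to\bR^m$. All positive results use the Slater determinants
\begin{equation}\label{eq:basis}
    \eta_k(\bfx)=\det\left((1+\bfw_{k,j}^\top\bfx_i)^{2n-1}\right)_{1\leq i,j\leq n},\quad k=1,2,\dots,m,
\end{equation}
with parameters $\bfw=(\bfw_{k,j})\in(\bR^d)^{m\times n}$. Each of them can be evaluated in $O(n^2d+n^3)$ arithmetic operations.

Write $s>0$ as $s=r+\beta$ with $r\in\bN=\{0,1,\dots\}$ and $0<\beta\leq 1$. Let $\cC^s$ be the space of functions on $(\bR^d)^n$ whose derivatives up to order $r$ are bounded and whose derivatives of order $r$ are $\beta$-H\"older, with the usual norm. We set
\begin{equation*}
    s_*=\frac{n(n+1)}{2}.
\end{equation*}

\begin{theorem}\label{thm:holder}
    Let $d\geq 1$ and $n\geq 2$.
    \begin{itemize}
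        \item[(i)] For $m\geq 2nd+1$ and almost every $\bfw$, the basis \eqref{eq:basis} has the following property. For every $s>0$ and every anti-symmetric $f\in\cC^s$, there is an odd $g:\bR^m\to\bR$ satisfying \eqref{eq:rep} and
        \begin{equation}\label{eq:holder}
            |g(\bfy)-g(\bfy')|\leq C\|f\|_{\cC^s}\|\bfy-\bfy'\|^{\min\{1,s/s_*\}},\quad\forall~\bfy,\bfy'\in\bR^m,
        \end{equation}
        with $C$ independent of $f$.
        \item[(ii)] If $n\geq 3$ and $0<s<s_*$, there is an anti-symmetric $f\in\cC^s$ that has no representation \eqref{eq:rep} with a smooth basis and with $g$ H\"older of exponent larger than $s/s_*$.
        \item[(iii)] For every smooth basis, there is an anti-symmetric polynomial $f$ that has no representation \eqref{eq:rep} with $g$ differentiable at the origin.
    \end{itemize}
\end{theorem}

Part (iii) excludes a smooth $g$, so we ask for a $g$ that is smooth in polar coordinates. Call $g:\bR^m\to\bR$ \emph{conical} if $g(0)=0$ and $g(\bfy)=\|\bfy\|G(\bfy/\|\bfy\|)$ for $\bfy\neq0$, where $G\in C^\infty(\bS^{m-1})$ is odd. Let $m_*(n,d)$ be the least size of a smooth basis for which every anti-symmetric $f\in C^\infty((\bR^d)^n)$ has a representation \eqref{eq:rep} with $g$ conical. We omit $\Omega$ from the notation because the bounds below do not depend on it.

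\begin{theorem}\label{thm:conical}
    If $d\leq 2$, then $nd\leq m_*(n,d)\leq 2nd+2$. If $d\geq 3$, then $m_*(n,d)$ is finite for every $n$, and
    \begin{equation}\label{eq:mstar}
        m_*(n,d)=\frac{(d!\,n)^{2-2/d}}{((d-1)!)^2}+O_d\big(n^{2-3/d}\big).
    \end{equation}
    In both cases the upper bound is achieved by \eqref{eq:basis} for almost every $\bfw$.
\end{theorem}

The main term in \eqref{eq:mstar} has a physical meaning. Let $n$ non-interacting spinless fermions fill the lowest $k$ shells of an isotropic harmonic trap. The first excited level is obtained by moving one particle from the last full shell to the first empty one, so its degeneracy is $\binom{k+d-2}{d-1}\binom{k+d-1}{d-1}$. We show that there must be at least one basis function for each of these excitations, and that for $d\geq3$ this is asymptotically enough.

The proofs are arranged as follows. Theorem~\ref{thm:holder} (i) is the combination of Propositions~\ref{prop:holder} and~\ref{prop:valid}. Parts (ii) and (iii) are the first two counterexamples in Section~\ref{sec:obstruction}. The upper bounds in Theorem~\ref{thm:conical} combine Propositions~\ref{prop:conical}, \ref{prop:valid} and~\ref{prop:tangent}, and the lower bounds are proved in Section~\ref{sec:obstruction}.

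For $d=1$, the sufficiency of $s_*$ derivatives can be read off from earlier work. Division by the Vandermonde determinant costs $n(n-1)/2$ derivatives \cite{Hutter}, and a symmetric $C^n$ function is a $C^1$ function of the elementary symmetric polynomials \cite{Barbancon}. For $d\geq 2$ anti-symmetric functions have no common factor, and another argument is needed. We note two limits of our results. The optimality statements concern smooth anti-symmetric bases only, and we do not estimate how the constant in \eqref{eq:holder} or the derivatives of $G$ depend on $n$ and $d$.

\subsection{Construction of the odd function}

Let $P_r$ be the space of real polynomials in $\bft\in\bR^d$ of degree at most $r$, and let $P=P_{2n-1}$. Fix an inner product on the dual space $P^*$ and give its exterior powers the induced inner products. Set $W=\bigwedge^nP^*$ and
\begin{equation*}
    \omega(\bfx)=\delta_{\bfx_1}\wedge\dots\wedge\delta_{\bfx_n}\in W,\quad\text{so that}\quad\langle\omega(\bfx),p_1\wedge\dots\wedge p_n\rangle=\det\left(p_j(\bfx_i)\right)_{i,j}.
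\end{equation*}
Thus $\omega$ collects all Slater determinants with orbitals in $P$. Let $X\subset W_\bC=W\otimes\bC$ be the Zariski closure of $\{a\,\omega(\bfx):a\in\bC,\ \bfx\in(\bC^d)^n\}$. It is a cone of dimension at most $nd+1$. Its Zariski tangent space at $\xi$ is denoted by $T_\xi X\subset W_\bC$.

\begin{assumption}\label{asp:A}
    The basis is $\bmeta=A\omega$ for a linear map $A:W\to\bR^m$, and for some $c>0$ the following hold.
    \begin{itemize}
        \item[(i)] $\|A\omega(\bfx)-A\omega(\bfx')\|\geq c\|\omega(\bfx)-\omega(\bfx')\|$ for all $\bfx,\bfx'\in(\bR^d)^n$.
        \item[(ii)] $\|A\xi-A\xi'\|\geq c\|\xi-\xi'\|$ for all $\xi,\xi'\in X\cap W$.
        \item[(iii)] $A$ is injective on $T_\xi X\cap W$ for every nonzero $\xi\in X\cap W$.
    \end{itemize}
\end{assumption}

\begin{remark}\label{rmk:independent}
    Dirac masses at up to $2n$ distinct points are linearly independent on $P$, as one sees by testing them on products of affine functions. Hence $\omega(\bfx)=0$ exactly on $\Sing$, and a nonzero $\omega(\bfx)$ determines $\{\bfx_1,\dots,\bfx_n\}$. So Condition (i) implies the hypotheses placed on the basis in \cite[Assumption 1]{CL}.
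\end{remark}

The H\"older estimate uses only the first condition.

\begin{proposition}\label{prop:holder}
    Under Assumption~\ref{asp:A} (i), every anti-symmetric $f\in\cC^s$ has a representation \eqref{eq:rep} with an odd $g$ satisfying \eqref{eq:holder}.
\end{proposition}

Its proof rests on two lemmas. The first uses Kergin interpolation \cite{Kergin} to control colliding points, an idea found in \cite{Vokrinek,AL}. For a finitely supported measure $\mu$, we write $\|\mu\|$ for the norm of its restriction to $P$. The norm $\|f\|_{C^r}$ is the supremum of the derivatives of order at most $r$ on $B^n$, where $B\supset\Omega$ is a fixed closed ball. Constants $C$ do not depend on $f$ or on the positions of the points.

\begin{lemma}\label{lem:kergin}
    For $1\leq i\leq n$, let $\mu_i$ be a real measure supported on at most $j_i$ points of $\Omega$, where $1\leq j_i\leq 2n$. Let $r=\sum_i(j_i-1)$. Then for every smooth $f$,
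    \begin{equation*}
        |(\mu_1\otimes\dots\otimes\mu_n)(f)|\leq C\|f\|_{C^r}\prod_{i=1}^n\|\mu_i\|.
    \end{equation*}
\end{lemma}

\begin{proof}
    The Kergin interpolant of a smooth function $u$ at $\bfz_0,\dots,\bfz_{j-1}\in\Omega$ is
    \begin{equation}\label{eq:kergin}
        Ku(\bft)=\sum_{l=0}^{j-1}\int_{\Sigma_l}D^lu\Big(\bfz_0+\sum_{i=1}^l\tau_i(\bfz_i-\bfz_0)\Big)(\bft-\bfz_0,\dots,\bft-\bfz_{l-1})\,d\tau,
    \end{equation}
    where $\Sigma_l=\{\tau\in\bR_+^l:\sum_i\tau_i\leq1\}$ and the term $l=0$ is $u(\bfz_0)$. It belongs to $P_{j-1}$ and agrees with $u$ at every $\bfz_i$ \cite{Kergin,MM}.

    If $\mu$ is supported on these points, then $\mu(u)=\mu(Ku)$. Expand \eqref{eq:kergin} in coordinates. This writes $\mu(u)$ as a bounded number of terms, each an integral of a derivative of $u$ multiplied by some $\mu(p)$. Here $p$ is a product of at most $j-1$ coordinates of the vectors $\bft-\bfz_i$. For $j\leq 2n$ these products lie in a bounded subset of $P$. Therefore
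    \begin{equation*}
        \mu(u)=\sum_{|\alpha|\leq j-1}\int_B\partial^\alpha u\,d\mu_\alpha,
    \end{equation*}
    with measures $\mu_\alpha$ of total variation at most $C\|\mu\|$. Apply this identity in each of the $n$ variables.
\end{proof}

\begin{lemma}\label{lem:lip}
    For every smooth anti-symmetric $f$ and all $\bfx,\bfx'\in\Omega^n$,
    \begin{equation*}
        |f(\bfx)-f(\bfx')|\leq C\|f\|_{C^{s_*}}\|\omega(\bfx)-\omega(\bfx')\|.
    \end{equation*}
\end{lemma}

\begin{proof}
    We may assume $\|f\|_{C^{s_*}}\leq1$. The form $F(\mu_1,\dots,\mu_n)=(\mu_1\otimes\dots\otimes\mu_n)(f)$ is multilinear and alternating. Off $\Sing$, put $\hat\omega=\omega/\|\omega\|$ and $\hat f=f/\|\omega\|$.

    For $\bfx\notin\Sing$, apply the Gram--Schmidt process to $\delta_{\bfx_1},\dots,\delta_{\bfx_n}$. This gives orthonormal measures $\mu_1,\dots,\mu_n$, with $\mu_i$ supported on at most $i$ points, such that
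    \begin{equation*}
        \hat\omega(\bfx)=\mu_1\wedge\dots\wedge\mu_n,\qquad\hat f(\bfx)=F(\mu_1,\dots,\mu_n).
    \end{equation*}
    Lemma~\ref{lem:kergin} gives $|\hat f(\bfx)|\leq C$. This proves the claim when $\bfx$ or $\bfx'$ lies in $\Sing$.

    Suppose that neither does, and let $\nu_1,\dots,\nu_n$ be the corresponding measures for $\bfx'$. By Remark~\ref{rmk:independent}, the measures supported on the points of $\bfx$ and $\bfx'$ can be identified with a subspace of $P^*$. Let $\pi$ be the orthogonal projection onto the span of the $\mu_i$, and let $\theta=\|\hat\omega(\bfx)-\hat\omega(\bfx')\|\leq2$. Since $\nu_j\wedge\hat\omega(\bfx')=0$,
    \begin{equation*}
        \|\nu_j-\pi\nu_j\|=\|\nu_j\wedge\hat\omega(\bfx)\|=\|\nu_j\wedge(\hat\omega(\bfx)-\hat\omega(\bfx'))\|\leq\theta.
    \end{equation*}
    Also $\det(\langle\nu_i,\mu_j\rangle)=\langle\hat\omega(\bfx'),\hat\omega(\bfx)\rangle=1-\theta^2/2$, so that $F(\pi\nu_1,\dots,\pi\nu_n)=(1-\theta^2/2)\hat f(\bfx)$. Replacing one argument at a time, we obtain
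    \begin{equation*}
        \hat f(\bfx')-\Big(1-\frac{\theta^2}{2}\Big)\hat f(\bfx)=\sum_{j=1}^nF(\nu_1,\dots,\nu_{j-1},\nu_j-\pi\nu_j,\pi\nu_{j+1},\dots,\pi\nu_n).
    \end{equation*}

    In the $j$-th term, expand the last $n-j$ arguments in the basis $\mu_1,\dots,\mu_n$. The coefficients are at most $1$ in absolute value. Because $F$ is alternating, only terms with $n-j$ \emph{distinct} measures $\mu_i$ survive. The measure $\nu_j-\pi\nu_j$ is supported on at most $n+j\leq2n$ points. So Lemma~\ref{lem:kergin} applies to each surviving term with
    \begin{equation*}
        r\leq\sum_{i=1}^{j-1}(i-1)+(n+j-1)+\sum_{i=j+1}^n(i-1)=\frac{n(n-1)}{2}+n=s_*.
    \end{equation*}
    It follows that $|\hat f(\bfx)-\hat f(\bfx')|\leq C\theta$. Finally,
    \begin{equation*}
        |f(\bfx)-f(\bfx')|\leq\big|\|\omega(\bfx)\|-\|\omega(\bfx')\|\big|\,|\hat f(\bfx)|+\|\omega(\bfx')\|\,|\hat f(\bfx)-\hat f(\bfx')|,
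    \end{equation*}
    and $\|\omega(\bfx')\|\,\theta\leq2\|\omega(\bfx)-\omega(\bfx')\|$ by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
    We may assume $s\leq s_*$ and $\|f\|_{\cC^s}=1$. Take a radial $\rho\in C_c^\infty(\bR^{nd})$ with integral $1$ whose moments of orders $1,\dots,s_*$ vanish. The convolution $f_\epsilon$ of $f$ with $\epsilon^{-nd}\rho(\cdot/\epsilon)$ is anti-symmetric. By Taylor's formula it satisfies $\|f-f_\epsilon\|_\infty\leq C\epsilon^s$ and $\|f_\epsilon\|_{C^{s_*}}\leq C\epsilon^{s-s_*}$ for $0<\epsilon\leq1$.

    Let $\bfx,\bfx'\in\Omega^n$ and $h=\|\bmeta(\bfx)-\bmeta(\bfx')\|$. Lemma~\ref{lem:lip} and Assumption~\ref{asp:A} (i) give
    \begin{equation*}
        |f(\bfx)-f(\bfx')|\leq C(\epsilon^s+\epsilon^{s-s_*}h).
    \end{equation*}
    For $0<h\leq1$, the choice $\epsilon=h^{1/s_*}$ yields $|f(\bfx)-f(\bfx')|\leq Ch^{s/s_*}$. The same bound holds for $h=0$ by letting $\epsilon\to0$, and for $h>1$ because $f$ is bounded. Thus \eqref{eq:rep} defines an odd H\"older function on the centrally symmetric set $\bmeta(\Omega^n)$. Extend it to $\bR^m$ with the same H\"older constant by McShane's formula, and take the odd part of the extension.
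\end{proof}

The remaining two conditions give a conical $g$.

\begin{proposition}\label{prop:conical}
    Under Assumption~\ref{asp:A}, every anti-symmetric $f\in C^\infty((\bR^d)^n)$ has a representation \eqref{eq:rep} with $g$ conical.
\end{proposition}

We use Schwarz's theorem \cite{Schwarz}: for a linear action of a compact group, every smooth invariant function is a smooth function of any finite set of generators of the invariant polynomials. Step 1 below is the usual way of passing from invariant to equivariant functions \cite{Poenaru}. The matrices in Step 2 are the standard coordinates on the Hilbert scheme of points, whose relation to anti-symmetric polynomials is developed in \cite{Haiman,ES}.

\begin{proof}
    \emph{Step 1.} Let $\bmpsi$ be a finite list of power sums $\sum_i\bfx_i^\alpha$ that generates the algebra of symmetric polynomials. Let $\bmphi=(\phi_1,\dots,\phi_q)$ be a finite list of determinants $\det(\bfx_i^{\alpha_j})$ that generates the anti-symmetric polynomials as a module over this algebra. Let $S_n$ act on an extra real variable $\tau$ by the sign. The invariant polynomials in $(\bfx,\tau)$ are then generated by $\bmpsi$, $\tau^2$ and $\tau\bmphi$. Hence $\tau f(\bfx)=H(\bmpsi(\bfx),\tau^2,\tau\bmphi(\bfx))$ with $H$ smooth. Differentiating at $\tau=0$ gives smooth functions $H_j$ with
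    \begin{equation}\label{eq:schwarz}
        f(\bfx)=\sum_{j=1}^qH_j(\bmpsi(\bfx))\,\phi_j(\bfx).
    \end{equation}

    \emph{Step 2.} Let $Y\subset X\cap W$ be the Euclidean closure of $\{a\,\omega(\bfx):a\in\bR,\ \bfx\in\Omega^n\}$, and fix a nonzero $\xi\in Y$. We construct a smooth function $\Phi$ on a neighborhood of $\xi$ in $W$ such that $\Phi(a\,\omega(\bfx))=af(\bfx)$ whenever the left side is defined.

    The number $\det(p_j(\bfx_i))$ does not change when each $p_j$ is replaced by its Kergin interpolant at $\bfx_1,\dots,\bfx_n$. By \eqref{eq:kergin}, the interpolation operators $P\to P_{n-1}$ are uniformly bounded for $\bfx\in\Omega^n$. So the norm of $\zeta=a\,\omega(\bfx)$ is at most $C$ times the norm of its restriction to $\bigwedge^nP_{n-1}$. By continuity this holds for all $\zeta\in Y$. We can therefore choose $b_1,\dots,b_n\in P_{n-1}$ such that $D(\zeta)=\langle\zeta,b_1\wedge\dots\wedge b_n\rangle$ does not vanish at $\xi$.

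    For $D(\zeta)\neq0$ and $p\in P$, let $\mathbf{c}(\zeta,p)\in\bR^n$ have $i$-th entry
    \begin{equation*}
        D(\zeta)^{-1}\langle\zeta,b_1\wedge\dots\wedge b_{i-1}\wedge p\wedge b_{i+1}\wedge\dots\wedge b_n\rangle.
    \end{equation*}
    Let $\bfv=\mathbf{c}(\zeta,1)$. For $1\leq l\leq d$, let $M_l$ be the matrix with columns $\mathbf{c}(\zeta,t_lb_j)$, and put $M^\alpha=M_1^{\alpha_1}\cdots M_d^{\alpha_d}$. All of these are smooth in $\zeta$. If $\zeta=a\,\omega(\bfx)$ and $E=(b_j(\bfx_i))_{i,j}$, then Cramer's rule gives $\bfv=E^{-1}(1,\dots,1)^\top$ and $M_l=E^{-1}\diag(x_{1,l},\dots,x_{n,l})E$. Hence, for any multi-indices $\alpha,\alpha_1,\dots,\alpha_n$,
    \begin{equation*}
        \sum_i\bfx_i^\alpha=\tr M^\alpha,\qquad a\det(\bfx_i^{\alpha_j})=D(\zeta)\det(M^{\alpha_1}\bfv,\dots,M^{\alpha_n}\bfv).
    \end{equation*}
    Multiplying \eqref{eq:schwarz} by $a$ and substituting these expressions defines $\Phi$ on $\{D\neq0\}$.

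    \emph{Step 3.} The ideal of $X$ is generated by real polynomials. Choose some of them whose differentials at $\xi$ form a basis of the span of all such differentials. Near $\xi$, their real zero set is a smooth submanifold of $W$ that contains $Y$ and has tangent space $T_\xi X\cap W$ at $\xi$. By Assumption~\ref{asp:A} (iii), the restriction of $A$ to it is an immersion at $\xi$. So there is a smooth map $L$ from a neighborhood $U$ of $A\xi$ to $W$ with $L(A\zeta)=\zeta$ for all $\zeta\in Y$ near $\xi$. By Assumption~\ref{asp:A} (ii), after shrinking $U$ this holds for all $\zeta\in Y$ with $A\zeta\in U$. We may also assume $L(U)\subset\{D\neq0\}$. Then $\Phi\circ L$ is smooth on $U$ and takes the value $af(\bfx)$ at every point $a\,\bmeta(\bfx)\in U$ with $\bfx\in\Omega^n$.

    By Assumption~\ref{asp:A} (ii) again, $A(Y)\cap\bS^{m-1}$ is compact. Cover it by finitely many such sets $U$. A partition of unity gives $G\in C^\infty(\bS^{m-1})$ with $G(a\,\bmeta(\bfx))=af(\bfx)$ whenever $\bfx\in\Omega^n$ and $\|a\,\bmeta(\bfx)\|=1$. The odd part of $G$ has the same property, and it defines a conical $g$. This $g$ satisfies \eqref{eq:rep} where $\bmeta(\bfx)\neq0$. Where $\bmeta(\bfx)=0$ we have $\bfx\in\Sing$, and both sides vanish.
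\end{proof}

\subsection{Validation of Assumption~\ref{asp:A}}

The number of determinants that we need is controlled by
\begin{equation*}
    e(n,d)=\max\left\{\dim\Hom_S(I,S/I):I\subset S\text{ an ideal with }\dim S/I=n\right\},\quad S=\bC[t_1,\dots,t_d].
\end{equation*}
This is the largest dimension of a tangent space to the Hilbert scheme of $n$ points in $\bC^d$. It is finite, and the ideal of $n$ distinct points shows that $e(n,d)\geq nd$.

\begin{proposition}\label{prop:valid}
    For almost every $\bfw$, the basis \eqref{eq:basis} satisfies Assumption~\ref{asp:A} (i) if $m\geq2nd+1$, and satisfies all of Assumption~\ref{asp:A} if $m\geq e(n,d)+nd+2$.
\end{proposition}

The basis \eqref{eq:basis} equals $A\omega$, where the $k$-th coordinate $A_k$ of $A$ is the pairing with $\bigwedge_{j=1}^n(1+\bfw_{k,j}^\top\bft)^{2n-1}$. We extend $A$ complex linearly to $W_\bC$. The next lemma is the classical generic projection argument, applied to a restricted family of linear forms as in \cite{DG}.

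\begin{lemma}\label{lem:generic}
    Let $Z\subset W_\bC$ be a Zariski closed cone of dimension at most $m$. For almost every $\bfw$, there is $c>0$ with $\|A\zeta\|\geq c\|\zeta\|$ for all $\zeta\in Z$.
\end{lemma}

\begin{proof}
    The polynomials $(1+\bfv^\top\bft)^{2n-1}$, $\bfv\in\bR^d$, span $P$, so their wedge products span $\bigwedge^nP$. Hence, for fixed $\zeta\neq0$, the number $A_k\zeta$ is a nonzero polynomial in $\bfw_{k,1},\dots,\bfw_{k,n}$, and it vanishes only on a null set of real parameters.

    Let $Z_k=Z\cap\{A_1=\dots=A_k=0\}$. If $Z_{k-1}\neq\{0\}$, pick a nonzero point on each of its irreducible components. For almost every choice of $A_k$, none of these points is annihilated, and then $\dim Z_k<\dim Z_{k-1}$. The set of $\bfw$ with $Z_m\neq\{0\}$ is closed, and by Fubini's theorem it is null. For any other $\bfw$, let $c$ be the minimum of $\|A\zeta\|$ over the unit vectors of $Z$.
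\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
    We apply Lemma~\ref{lem:generic} to one cone for each condition.
    \begin{itemize}
        \item For (i), take the Zariski closure of the set of all $a(\omega(\bfx)-\omega(\bfx'))$. Its dimension is at most $2nd+1$.
        \item For (ii), take the Zariski closure of $X-X$. Its dimension is at most $2nd+2\leq e(n,d)+nd+2$.
        \item For (iii), identify $P\otimes\bC$ with the forms of degree $2n-1$ on $\bP^d$. By Gotzmann's theorem \cite{Gotzmann}, restriction of forms of any fixed degree at least $n$ embeds the Hilbert scheme of $n$ points in $\bP^d$ as a closed subscheme of the Grassmannian of $n$-dimensional quotients. We follow this by the Pl\"ucker embedding into $\bP(W_\bC)$. A set of distinct points $\{\bfx_1,\dots,\bfx_n\}$ is sent to $[\omega(\bfx)]$, so $\bP(X)$ is a closed subvariety of the Hilbert scheme. Every finite subscheme lies in an affine chart, and the tangent space at an ideal $I$ is $\Hom_S(I,S/I)$. Thus $\dim T_\xi X\leq e(n,d)+1$ for $\xi\neq0$. The closed set $\{([\xi],\zeta):\zeta\in T_\xi X\}\subset\bP(X)\times W_\bC$ therefore has dimension at most $nd+e(n,d)+1$. Take the Zariski closure of its image in $W_\bC$.\qedhere
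    \end{itemize}
\end{proof}

It remains to bound $e(n,d)$. For $d\leq2$ the Hilbert scheme is smooth and $e(n,d)=nd$ \cite{Fogarty}, which gives $m_*(n,d)\leq2nd+2$. For $d\geq3$ we have $nd=O_d(n^{2-3/d})$, so the following estimate gives the upper bound in \eqref{eq:mstar}.

\begin{proposition}\label{prop:tangent}
    Let $d\geq3$ and $\kappa=(d!\,n)^{1/d}$. Then
    \begin{equation*}
        e(n,d)\leq\frac{\kappa^{2d-2}}{((d-1)!)^2}+O_d(\kappa^{2d-3}).
    \end{equation*}
\end{proposition}

This is an asymptotic form of the conjecture of Brian\c{c}on and Iarrobino \cite{BI} that powers of the maximal ideal have the largest tangent spaces. For $d=3$ it follows from the proof of that conjecture by Mackenzie and Rezaee \cite{MR}. We need it in every dimension and include a proof. The method of slicing an ideal into ideals in two variables and using duality there is taken from Ramkumar and Sammartano \cite{RS}. The inequality for radial functions in the next lemma is the planar dual Brunn--Minkowski inequality \cite{Lutwak}.

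\begin{lemma}\label{lem:ext}
    Let $R$ be a complex polynomial ring in two variables, and let $J,J'\subseteq R$ be monomial ideals of finite colengths $\ell,\ell'$. Then $\dim\Ext^1_R(R/J,R/J')\leq2\sqrt{\ell\ell'}$.
\end{lemma}

\begin{proof}
    The ranks in a finite free resolution of $R/J$ have alternating sum zero, and hence so do the dimensions of $\Ext^i_R(R/J,R/J')$, $i=0,1,2$. By local duality, $\Ext^2_R(R/J,R/J')$ is dual to $\Hom_R(R/J',R/J)$; see \cite[Section 2]{RS}. Therefore
    \begin{equation}\label{eq:euler}
        \dim\Ext^1_R(R/J,R/J')=\dim\Hom_R(R/J,R/J')+\dim\Hom_R(R/J',R/J).
    \end{equation}
    This is symmetric in $J$ and $J'$, so we may assume $\ell\leq\ell'$. The second term is at most $\ell$. The first equals $\ell'-\ell''$, where $\ell''$ is the colength of the monomial ideal $J''=(J':J)$.

    Let $\Gamma_J$ be the union of the quadrants $\alpha+\bR_+^2$ over the exponents $\alpha$ of monomials in $J$, and let $\rho_J(\vartheta)=\min\{r\geq0:r(\cos\vartheta,\sin\vartheta)\in\Gamma_J\}$. Then $\ell$ is the area of $\bR_+^2\setminus\Gamma_J$, which is $\frac12\int_0^{\pi/2}\rho_J^2\,d\vartheta$. From $JJ''\subseteq J'$ we get $\Gamma_J+\Gamma_{J''}\subseteq\Gamma_{J'}$, and so $\rho_{J'}\leq\rho_J+\rho_{J''}$. The triangle inequality in $L^2$ gives $\sqrt{\ell'}\leq\sqrt\ell+\sqrt{\ell''}$. Thus $\ell'-\ell''\leq2\sqrt{\ell\ell'}-\ell$, and the claim follows from \eqref{eq:euler}.
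\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
    Passing to a generic initial ideal does not decrease the dimension of $T=\Hom_S(I,S/I)$, so we may take $I$ to be a strongly stable monomial ideal; see \cite[Section 1]{RS}. This means that the $n$-element set $\lambda=\{\alpha\in\bN^d:\bft^\alpha\notin I\}$ is closed under lowering a coordinate, and under moving one unit from a coordinate to a later one.

    Let $R=\bC[t_{d-1},t_d]$ and write $I=\bigoplus_{u\in\bN^{d-2}}\bft^uI_u$ with monomial ideals $I_u\subseteq R$. Set
    \begin{gather*}
        \lambda_u=\{p\in\bN^2:(u,p)\in\lambda\},\qquad a_u=\sqrt{2\,\#\lambda_u},\qquad\Lambda=\sum_ua_u,\\
        \lambda'=\{u'\in\bN^{d-3}:(u',0,0,0)\in\lambda\}.
    \end{gather*}
    Note that $\sum_ua_u^2=2n$, and that $\#\lambda'=1$ when $d=3$. The proposition follows from the three estimates below, since $n=\kappa^d/d!$.

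    \emph{Step 1: $\dim T\leq\Lambda^2+(d-2)\,n\,\#\lambda'$.} For each $u$ there is an exact sequence
    \begin{equation*}
        S/I\longrightarrow\Hom_R(I_u,S/I)\longrightarrow\Ext_R^1(R/I_u,S/I)=\bigoplus_v\Ext^1_R(R/I_u,R/I_v).
    \end{equation*}
    Restricting $\varphi\in T$ to the summands $\bft^uI_u$ thus gives a linear map from $T$ to $\bigoplus_{u,v}\Ext^1_R(R/I_u,R/I_v)$. By Lemma~\ref{lem:ext}, the target has dimension at most $\sum_{u,v}a_ua_v=\Lambda^2$.

    Let $T_0$ be the kernel. For $\varphi\in T_0$ there are $c_u\in S/I$ with $\varphi(\bft^uh)=hc_u$ for all $h\in I_u$. The restriction of $\varphi$ to $\bft^uI_u$ determines, and is determined by, the class of $c_u$ modulo $N_u=\{c\in S/I:I_uc=0\}$. Fix $u'\in\bN^{d-3}$ and consider the indices $u=(u',j)$, $j\geq0$. The ideals $I_{(u',j)}$ increase with $j$, and the spaces $N_{(u',j)}$ decrease. If $\varphi$ vanishes on the summand with index $(u',j-1)$, then
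    \begin{equation*}
        hc_{(u',j)}=t_{d-2}\,\varphi(\bft^{(u',j-1)}h)=0,\quad\forall~h\in I_{(u',j-1)},
    \end{equation*}
    that is, $c_{(u',j)}\in N_{(u',j-1)}$. Filter the space of restrictions of elements of $T_0$ to $\bigoplus_j\bft^{(u',j)}I_{(u',j)}$ by the number of initial summands on which they vanish. The successive quotients embed in $(S/I)/N_{(u',0)}$ and in $N_{(u',j-1)}/N_{(u',j)}$, $j\geq1$. So this space has dimension at most $n$.

    For a minimal monomial generator of $I$, the vector $u'$ of its first $d-3$ exponents is either $0\in\lambda'$ or lies in some $\lambda'+\bfe_l$, $l\leq d-3$. Hence $\varphi$ is determined by its restrictions for at most $(d-2)\#\lambda'$ values of $u'$, and $\dim T_0\leq(d-2)\,n\,\#\lambda'$.

    \emph{Step 2: $\Lambda\leq\kappa^{d-1}/(d-1)!+O_d(\kappa^{d-2})$.} Let $l\leq d-2$ and $j\geq1$, and write $|\cdot|$ for the sum of the coordinates. Stability gives $\lambda_u\supseteq\lambda_{u+j\bfe_l}+\{p\in\bN^2:|p|\leq j\}$. With $\Sigma_2$ the standard triangle, it follows that
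    \begin{equation*}
        \lambda_u+[0,1)^2\supseteq\big(\lambda_{u+j\bfe_l}+[0,1)^2\big)+(j-1)\Sigma_2.
    \end{equation*}
    The Brunn--Minkowski inequality yields $a_{u+j\bfe_l}\leq(a_u-j+1)_+$, which is also true if $\lambda_{u+j\bfe_l}$ is empty. Hence $\sum_{j\geq1}a_{u+j\bfe_l}\leq a_u+a_u^2/2$. Summing over $u$ and $l$, we find
    \begin{equation*}
        \sum_u|u|\,a_u\leq(d-2)(\Lambda+n).
    \end{equation*}
    Comparison with an integral over unit cubes gives
    \begin{equation*}
        \frac12\sum_u(\kappa-|u|)_+^2\leq\frac12\int_{\bR_+^{d-2}}(\kappa+d-2-|z|)_+^2\,dz=\frac{(\kappa+d-2)^d}{d!}.
    \end{equation*}
    Now sum the inequality $\kappa a_u\leq|u|a_u+\frac12a_u^2+\frac12(\kappa-|u|)_+^2$ over $u$. The result is
    \begin{equation*}
        (\kappa-d+2)\Lambda\leq(d-1)n+\frac{(\kappa+d-2)^d}{d!}=\frac{\kappa^d}{(d-1)!}+O_d(\kappa^{d-1}).
    \end{equation*}
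    This proves the estimate for $\kappa\geq2d$. For smaller $\kappa$, both $n$ and $\Lambda$ are $O_d(1)$.

    \emph{Step 3: $\#\lambda'=O_d(\kappa^{d-3})$.} There are $O_d(\kappa^{d-3})$ vectors $u'\in\bN^{d-3}$ with $|u'|<\kappa$. If $u'\in\lambda'$ and $|u'|\geq\kappa$, then stability gives $(\lfloor u'/2\rfloor,p)\in\lambda$ for all $p\in\bN^3$ with $|p|\leq\kappa/2$. There are at least $\kappa^3/48$ such $p$, and the map $u'\mapsto\lfloor u'/2\rfloor$ is at most $2^{d-3}$-to-one. So the number of these $u'$ is at most $48\cdot2^{d-3}n/\kappa^3=O_d(\kappa^{d-3})$.
\end{proof}

\subsection{Obstructions at the singular locus}
\label{sec:obstruction}

We now let $\bmeta$ be an arbitrary smooth basis and examine it near $\Sing$. After a translation, $0$ is an interior point of $\Omega$. The lower bound on $m$ needs less than a conical $g$. We assume only that $g$ is odd, Lipschitz, and $C^1$ away from the origin, and that
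\begin{equation}\label{eq:weak}
    \lim_{\tau\to0+}\ \sup\left\{\|\nabla g(\bfy)-\nabla g(\bfy')\|:\bfy\neq0,\ \|\bfy-\bfy'\|\leq\tau\|\bfy\|\right\}=0.
\end{equation}
These properties hold for conical functions, even if $G$ is only $C^1$. Without any homogeneity, \eqref{eq:weak} holds whenever $\|\bfy\|\,\|\nabla^2g(\bfy)\|$ is bounded.

\begin{proposition}\label{prop:lower}
    Let $\bmeta:(\bR^d)^n\to\bR^m$ be a smooth basis such that every smooth anti-symmetric $f$ has a representation \eqref{eq:rep} with $g$ as just described. If $k\geq2$ and $n_0:=\binom{k+d-1}{d}\leq n$, then
    \begin{equation}\label{eq:lower}
        m\geq\binom{k+d-2}{d-1}\binom{k+d-1}{d-1}.
    \end{equation}
\end{proposition}

\begin{proof}
    Freeze the last $n-n_0$ particles at distinct nonzero points $\bfz_j\in\Omega$. Let $\tilde\bmeta(\bfx)$ be the resulting function of $\bfx\in(\bR^d)^{n_0}$. Every anti-symmetric polynomial $p$ in $n_0$ particles equals $g\circ\tilde\bmeta$ near $0$, for some $g$ with the stated properties. To see this, apply the hypothesis to the anti-symmetrization of
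    \begin{equation*}
        p(\bfx_1,\dots,\bfx_{n_0})\prod_{i\leq n_0}\chi(\bfx_i)\prod_{j>n_0}\chi(\bfx_j-\bfz_j),
    \end{equation*}
    where $\chi$ is a smooth cutoff with small support that equals $1$ near $0$.

    The determinants $\det(\bfx_i^{\alpha_j})$, indexed by sets of $n_0$ distinct monomials, form a basis of the anti-symmetric polynomials in $n_0$ particles. There are exactly $n_0$ monomials of degree less than $k$. Their determinant $V$ is therefore the only one of the lowest degree, which we call $r\geq1$. The determinants of degree $r+1$ arise by replacing one monomial of degree $k-1$ with one of degree $k$. So they span a space $\mathcal{E}$ whose dimension is the right side of \eqref{eq:lower}. The homogeneous Taylor terms of $\tilde\bmeta$ are anti-symmetric, and hence
    \begin{equation*}
        \tilde\bmeta(\bfx)=V(\bfx)\,\bfa+\bfQ(\bfx)+O(\|\bfx\|^{r+2}),\qquad\bfa\in\bR^m,\quad\bfQ=(Q_1,\dots,Q_m)\in\mathcal{E}^m.
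    \end{equation*}
    Taking $p=V$ gives $|V|\leq C\|\tilde\bmeta\|$ near $0$, so $\bfa\neq0$.

    Now let $p\in\mathcal{E}$, with $p=g\circ\tilde\bmeta$ near $0$. Since $\nabla g$ is bounded, $\nabla g(\epsilon^r\bfa)$ converges to some $\bfv$ along a sequence $\epsilon\to0+$. Fix any $\bfx$ with $V(\bfx)=1$ and set
    \begin{equation*}
        \bfy_\pm=(\pm1)^r\tilde\bmeta(\pm\epsilon\bfx)=\epsilon^r\bfa\pm\epsilon^{r+1}\bfQ(\bfx)+O(\epsilon^{r+2}).
    \end{equation*}
    As $g$ is odd, $g(\bfy_\pm)=\pm\epsilon^{r+1}p(\bfx)$. For small $\epsilon$ the segment from $\bfy_-$ to $\bfy_+$ avoids the origin. The mean value theorem gives a point $\bfy=\epsilon^r(\bfa+O(\epsilon))$ on it with
    \begin{equation*}
        p(\bfx)=\langle\nabla g(\bfy),\bfQ(\bfx)+O(\epsilon)\rangle.
    \end{equation*}
    By \eqref{eq:weak}, $\nabla g(\bfy)\to\bfv$ along the chosen sequence. Thus $p=\langle\bfv,\bfQ\rangle$ on $\{V=1\}$. By homogeneity this holds on the nonempty open set $\{V>0\}$, and hence everywhere. So $Q_1,\dots,Q_m$ span $\mathcal{E}$.
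\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conical}]
    Only the lower bounds remain. Near an interior point of $\Omega^n\setminus\Sing$, every smooth function is the restriction of a smooth anti-symmetric one. A basis that represents all of these is injective there, so $m\geq nd$ by invariance of domain.

    For $d\geq3$ and large $n$, take the largest $k$ with $\binom{k+d-1}{d}\leq n$. Then $n<\binom{k+d}{d}\leq(k+d)^d/d!$, so $k>(d!\,n)^{1/d}-d$. The right side of \eqref{eq:lower} is at least $k^{2d-2}/((d-1)!)^2$, which gives the lower bound in \eqref{eq:mstar}.
\end{proof}

We close with three examples. The first two prove Theorem~\ref{thm:holder} (ii) and (iii), and apply to every smooth basis. The third concerns the basis of \cite{CL}. We write $\Delta(t)=\prod_{i<j}(t_j-t_i)$ for $t\in\bR^n$.

\medskip
\paragraph{\textbf{Counterexample for larger H\"older exponents}}
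Let $n\geq3$ and $0<s<s_*$, and let $T_n$ be the Chebyshev polynomial. For $|c|<1$, the polynomial $T_n-c$ has simple real roots $t_1(c)<\dots<t_n(c)$. Their elementary symmetric functions of degrees $1,\dots,n-1$ do not depend on $c$. The function $\Delta(t(c))$ is positive and continuous. It tends to $0$ as $c\to\pm1$, because $\cos(\pi/n)$ is a double root of $T_n+1$ and $\cos(2\pi/n)$ is a double root of $T_n-1$. So there are $c\neq c'$ with $\Delta(t(c))=\Delta(t(c'))$. Set
\begin{equation*}
    \bfx=(t_1(c)\bfe_1,\dots,t_n(c)\bfe_1),\qquad\bfx'=(t_1(c')\bfe_1,\dots,t_n(c')\bfe_1).
\end{equation*}
These configurations have the same norm and lie in different $S_n$-orbits.

An anti-symmetric polynomial in $t\in\bR^n$ of degree less than $s_*$ is the product of $\Delta$ and a symmetric polynomial of degree less than $n$. It therefore has the same value at $\epsilon t(c)$ and $\epsilon t(c')$. Taylor's formula for $t\mapsto\bmeta(t_1\bfe_1,\dots,t_n\bfe_1)$ shows that every smooth basis satisfies
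\begin{equation}\label{eq:flat}
    \|\bmeta(\epsilon\bfx)-\bmeta(\epsilon\bfx')\|=O(\epsilon^{s_*}).
\end{equation}

Choose a smooth anti-symmetric $b$ with $b(\bfx)=1$ and $b(\bfx')=0$, supported in the shell $\frac34\|\bfx\|<\|\bfz\|<\frac54\|\bfx\|$, and let
\begin{equation*}
    f(\bfz)=\sum_{l\geq0}2^{-ls}\,b(2^l\bfz).
\end{equation*}
The terms have disjoint supports, so $|\partial^\alpha f(\bfz)|\leq C_\alpha\|\bfz\|^{s-|\alpha|}$ for all $\alpha$ and all $\bfz\neq0$. Since $f$ has compact support, this implies $f\in\cC^s$. Moreover, $f(2^{-l}\bfx)-f(2^{-l}\bfx')=2^{-ls}$. If \eqref{eq:rep} holds with $g$ H\"older of exponent $\gamma$, then \eqref{eq:flat} gives $2^{-ls}\leq C2^{-ls_*\gamma}$ for large $l$. Hence $\gamma\leq s/s_*$.

\medskip
\paragraph{\textbf{Counterexample for differentiability at the origin}}
Given a smooth basis of size $m$, consider the $m+1$ anti-symmetric polynomials
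\begin{equation*}
    f_j(\bfx)=(x_{1,1}+\dots+x_{n,1})^j\,\Delta(x_{1,1},\dots,x_{n,1}),\quad j=0,1,\dots,m.
\end{equation*}
Suppose that each equals $g_j\circ\bmeta$ on $\Omega^n$ with $g_j$ differentiable at $0$. At interior points of $\Omega^n$ with $\bfx_1=\bfx_2$, both $\bmeta$ and $\Delta$ vanish, and the chain rule gives
\begin{equation*}
    (x_{1,1}+\dots+x_{n,1})^j\,\frac{\partial\Delta}{\partial x_{1,1}}=\left\langle\nabla g_j(0),\frac{\partial\bmeta}{\partial x_{1,1}}\right\rangle.
\end{equation*}
The polynomial $\partial\Delta/\partial x_{1,1}$ does not vanish identically on $\{\bfx_1=\bfx_2\}$, so the $m+1$ left sides are linearly independent. The right sides lie in the span of $m$ functions, which is a contradiction.

\medskip
\paragraph{\textbf{Counterexample for the Vandermonde basis}}
Let $d\geq2$ and $n\geq3$. Each basis function in \cite{CL} is a continuous symmetric function times $\Delta(\bfv^\top\bfx_1,\dots,\bfv^\top\bfx_n)$ for some $\bfv\in\bR^d$. Thus $\|\bmeta(\epsilon\bfx)\|=O(\epsilon^{n(n-1)/2})$, however many directions $\bfv$ are used. Let $f$ be the determinant of $n$ distinct monomials of the lowest possible degrees. It is homogeneous of some degree $r<n(n-1)/2$, with $r=O_d(n^{1+1/d})$. Compare $f(\epsilon\bfx)=\epsilon^rf(\bfx)$ with $g(0)=0$ at a point where $f(\bfx)\neq0$. This shows that the H\"older exponent of $g$ is at most $\frac{2r}{n(n-1)}$, which is less than $1$ and is $O_d(n^{1/d-1})$. With the basis \eqref{eq:basis}, Theorem~\ref{thm:holder} (i) gives a Lipschitz $g$ for the same polynomial, after a symmetric cutoff outside $\Omega^n$.

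\begin{thebibliography}{99}

\bibitem{AL} M.~Ancona and T.~Letendre, \emph{Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields}, arXiv:2307.10659.

\bibitem{Barbancon} G.~Barban\c{c}on, \emph{Th\'eor\`eme de Newton pour les fonctions de classe $C^r$}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{5} (1972), 435--457.

\bibitem{BI} J.~Brian\c{c}on and A.~Iarrobino, \emph{Dimension of the punctual Hilbert scheme}, J. Algebra \textbf{55} (1978), 536--544.

\bibitem{CR} G.~Carleo and R.~Rossi, \emph{A fixed universal determinant is variationally complete for continuum fermions}, arXiv:2608.14476.

\bibitem{CL} Z.~Chen and J.~Lu, \emph{Exact and efficient representation of totally anti-symmetric functions}, arXiv:2311.05064.

\bibitem{DG} N.~Dym and S.~J.~Gortler, \emph{Low-dimensional invariant embeddings for universal geometric learning}, Found. Comput. Math. \textbf{25} (2025).

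\bibitem{DLM} N.~Dym, J.~Lu, and M.~Mizrachi, \emph{Bi-Lipschitz ansatz for anti-symmetric functions}, arXiv:2503.04263.

\bibitem{ES} T.~Ekedahl and R.~Skjelnes, \emph{Recovering the good component of the Hilbert scheme}, Ann. of Math. (2) \textbf{179} (2014), 805--841.

\bibitem{Fogarty} J.~Fogarty, \emph{Algebraic families on an algebraic surface}, Amer. J. Math. \textbf{90} (1968), 511--521.

\bibitem{Fu} L.~Fu, \emph{A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one)}, arXiv:2510.11431.

\bibitem{Gotzmann} G.~Gotzmann, \emph{Eine Bedingung f\"ur die Flachheit und das Hilbertpolynom eines graduierten Ringes}, Math. Z. \textbf{158} (1978), 61--70.

\bibitem{Haiman} M.~Haiman, \emph{$t,q$-Catalan numbers and the Hilbert scheme}, Discrete Math. \textbf{193} (1998), 201--224.

\bibitem{HLL} H.~Huang, J.~M.~Landsberg, and J.~Lu, \emph{Geometry of backflow transformation ansatze for quantum many-body fermionic wavefunctions}, Commun. Math. Sci. \textbf{21} (2023), 1447--1453.

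\bibitem{Hutter} M.~Hutter, \emph{On representing (anti)symmetric functions}, arXiv:2007.15298.

\bibitem{Kergin} P.~Kergin, \emph{A natural interpolation of $C^K$ functions}, J. Approx. Theory \textbf{29} (1980), 278--293.

\bibitem{Lutwak} E.~Lutwak, \emph{Dual mixed volumes}, Pacific J. Math. \textbf{58} (1975), 531--538.

\bibitem{MR} O.~Mackenzie and F.~Rezaee, \emph{A proof of the Brian\c{c}on--Iarrobino conjecture in three dimensions}, arXiv:2508.21717.

\bibitem{MM} C.~A.~Micchelli and P.~Milman, \emph{A formula for Kergin interpolation in $\bR^k$}, J. Approx. Theory \textbf{29} (1980), 294--296.

\bibitem{Poenaru} V.~Po\'enaru, \emph{Singularit\'es $C^\infty$ en pr\'esence de sym\'etrie}, Lecture Notes in Math. 510, Springer, 1976.

\bibitem{RS} R.~Ramkumar and A.~Sammartano, \emph{On the tangent space to the Hilbert scheme of points in $\mathbf{P}^3$}, Trans. Amer. Math. Soc. \textbf{375} (2022); arXiv:1910.07662.

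\bibitem{Schwarz} G.~W.~Schwarz, \emph{Smooth functions invariant under the action of a compact Lie group}, Topology \textbf{14} (1975), 63--68.

\bibitem{Vokrinek} L.~Vok\v{r}\'inek, \emph{The space of ideals of $C^\infty(M,\bR)$}, arXiv:1006.4352.

\bibitem{Ye} H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He, and L.~Wang, \emph{$\widetilde{O}(N^2)$ representation of general continuous anti-symmetric function}, arXiv:2402.15167.

\end{thebibliography}

\end{document}
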